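\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\obs}{\mbox{\sc obs}}
\newcommand{\pay}{\mbox{\sc pay}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}

\title{On Avoiding Collisions: A Short Proof of NP-Completeness for Games
with Common Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nature moves, two players each make a private observation and choose an
action, and both receive the same payoff. Chu and Halpern proved that, for
finite games of this kind given explicitly with rational data, it is
NP-complete to decide whether some joint strategy has expected payoff at
least~$1$. We give a simpler proof. Each player is handed a random set from
the same family and names an element of it, and the players win if they name
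different elements. They can be sure of winning exactly when the family is a
positive instance of set splitting. The argument needs no counting and no
test that the players' answers are consistent.
\end{abstract}

\section{Introduction}

Agents who share a goal but cannot communicate must often keep out of each
other's way. Suppose that each of two radios learns which channels it can use
and must then pick one, and that both transmissions get through provided the
two picks differ. A designer knows which sets of usable channels can arise.
Can she program the radios so that they never collide?

This is an instance of the problem studied by \citet{CH01}. They proved that
it is NP-complete to decide whether two players with a common payoff, each
moving once after nature, can reach an expected payoff of~$1$. We show that
the radio example already proves their theorem. If any set can arise at one
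radio together with any set at the other, then a channel that one radio ever
uses is forbidden to the other. The designer must therefore divide the
channels between the radios so that every set contains a channel for each.
This is the set splitting problem.

It is useful to compare this argument with the earlier ones. The shortest
that we know are of two kinds.

In a \emph{clause/variable game}, one player supplies a truth assignment, the
other shows how each clause is satisfied, and the payoff checks one answer
against the other. Chu and Halpern's reduction from 3SAT is of this kind. It
also counts the worlds in which a player's literal matches nature's, and
scales the payoffs accordingly. Another version appears in
\citet[Section~4.2]{CHTW04}, and a sequential one in \citet{vSF08}. Hardness
by reduction from 3SAT in fact goes back to the work of \citet{PT82} and
\citet{TA85} on team decision problems. We take from them the idea of asking
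whether the players can succeed on every pair of observations.\footnote{Our
descriptions of these last three papers, and of \citet{ERT80}, are from
memory. No proof below depends on them.}

In the \emph{coloring game} \citep[see][Section~4.1]{CHTW04}, the players are
shown equal or adjacent vertices of a graph, and must give them equal or
different colors, respectively. There are two kinds of world, and the proof
has two corresponding steps. The first forces the two strategies to be the
same coloring, and the second forces that coloring to be proper.

In both kinds of game, one player's strategy is a whole solution, and the
other's has to be tied to it. Our game removes the need for this, because each
player holds one side of the split. Nature makes two independent draws from a
single family, the players have the same role, and the same rule applies in
every world. The coloring game is already short; the gain over it is that one
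of its two tests disappears, along with the step of the proof that handles it.
The work has not moved into the starting problem. Set splitting follows from
satisfiability by adding a single element, as we show for completeness,
whereas the usual proof for 3-colorability needs gadgets.

The combinatorial observation behind the proof is not new. A joint strategy
that never collides is a list coloring of a complete bipartite graph, and the
link between such colorings and set splitting (Property~B) is due to
\citet{ERT80}. \citet{JS97} showed that list coloring is NP-complete on these
graphs; see also \citet[Theorem~2]{GJPS17}. Our contribution is to use the
observation to prove the theorem on games, which we have not seen done. We
assume none of these results.

Section~\ref{sec:game} fixes the definitions. Section~\ref{sec:np} proves the
theorem and then recovers the refinements that Chu and Halpern state after it.
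Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:game}

We use the model of \citet{CH01}. A \emph{two-player game with common payoffs}
consists of
\begin{itemize}
\item a finite set $W$ of worlds, with a probability distribution $\Pr$,
\item finite sets $A_i$ of actions and $O_i$ of observations, for $i=1,2$,
\item an observation $\obs(w,i)\in O_i$ for each world $w$ and player $i$, and
\item a payoff $\pay(w,(a_1,a_2))$, received by both players, for each world
$w$ and each $(a_1,a_2)\in A_1\times A_2$.
\end{itemize}
All of these are listed explicitly, and the probabilities and payoffs are
rational. A \emph{joint strategy} is a pair of functions $S_i:O_i\to A_i$. Its
expected payoff is
\[
\E(S_1,S_2)=\sum_{w\in W}\Pr(w)\cdot
\pay\bigl(w,(S_1(\obs(w,1)),S_2(\obs(w,2)))\bigr).
\]
Randomizing only averages these numbers, so it cannot raise their maximum.
Games with more players are defined in the same way.

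In the extensive form of the game, nature picks $w$ and the players then move
in turn, each knowing only his own observation. The tree has depth three and
one leaf for each entry of the payoff table. It therefore makes no difference
below whether the game is given by its tables or by its tree.

\section{The NP-Completeness Result}
\label{sec:np}

The decision problem is the following.
\begin{quote}
UTIL: The input is a two-player game with common payoffs. Decide whether
$\E(S_1,S_2)\ge 1$ for some joint strategy $(S_1,S_2)$.
\end{quote}

\begin{theorem}[Chu and Halpern]
\label{thm:np}
UTIL is NP-complete.
\end{theorem}

\begin{proof}
A joint strategy can be written down and evaluated in polynomial time, so UTIL
is in NP.

For hardness we reduce from SET SPLITTING, which is NP-complete
(\citealp{Lov73}; \citealp[problem SP4]{GJ79}). Its input is a nonempty family
$\F$ of nonempty subsets of a finite set $U$. The question is whether some
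$T\subseteq U$ \emph{splits} $\F$, meaning that every $X\in\F$ has an element
in $T$ and an element outside $T$.

Let nature choose $(X_1,X_2)$ uniformly from $W=\F\times\F$. Player $i$
observes $X_i$ and names an element $a_i\in U$. The payoff is
\[
\pay\bigl((X_1,X_2),(a_1,a_2)\bigr)=
\begin{cases}
1 & \text{if $a_1\in X_1$, $a_2\in X_2$, and $a_1\ne a_2$,}\\
0 & \text{otherwise.}
\end{cases}
\]
This table has $|\F|^2|U|^2$ entries, and the game can be built in polynomial
time. The expected payoff is at least $1$ iff the players \emph{win}
(receive~$1$) in every world.

If $T$ splits $\F$, let player~1 name an element of his set that is in $T$, and
player~2 an element of his set that is outside $T$. They always win.

Conversely, suppose that $(S_1,S_2)$ always wins, and let
$T=\{S_1(Y):Y\in\F\}$. Every $X\in\F$ contains both $S_1(X)$ and $S_2(X)$. The
first is in $T$. The second is not, since the players win in world $(Y,X)$ for
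every $Y$. So $T$ splits $\F$.
\end{proof}

The proof shows that UTIL is hard even for symmetric games with payoffs in
$\{0,1\}$ and independent, uniformly distributed observations.

For a reader who wishes to assume only that satisfiability of formulas in
conjunctive normal form is NP-complete \citep{Cook71}, here is the standard
reduction to SET SPLITTING. Let $U$ consist of the literals and one new
element $\bot$. Let $\F$ consist of $\{z,\neg z\}$ for each variable $z$ and
$C\cup\{\bot\}$ for each clause $C$, viewed as a set of literals. The true
literals of a satisfying assignment split $\F$. Conversely, if $T$ splits $\F$
then so does $U\setminus T$, so we may assume that $\bot\notin T$. Then $T$
contains exactly one literal of each variable and at least one literal of each
clause, so it is a satisfying assignment.

Theorem~\ref{thm:np} extends at once to other thresholds and to more players.
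To replace the threshold $1$ by any rational $r$, add $r-1$ to every payoff.
For any fixed number of players greater than two, add players who have one
observation and one action. Membership in NP holds as before.

Chu and Halpern also observe that UTIL remains NP-complete when each player
considers at most three worlds possible, that is, when each of his
observations arises in at most three worlds. To recover this, let nature draw
from $\F_1\times\F_2$, for two nonempty families $\F_1$ and $\F_2$. The last
two paragraphs of the proof, with $T=\{S_1(Y):Y\in\F_1\}$, show that the
players can always win iff some $T$ meets every set in $\F_1$ and contains no
set in $\F_2$. Let $\F_1$ be the (nonempty) clauses of a formula, and let
$\F_2$ be the pairs $\{z,\neg z\}$ for the variables that occur in it. The
condition then says that the formula is satisfiable. (This special case is a
clause/variable game, and we claim no novelty for it.)

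Now delete the worlds with $X_1\cap X_2=\emptyset$, and make the remaining
worlds equally likely. Player $i$ still observes each set of $\F_i$ in some
world. A joint strategy that wins in the remaining worlds therefore has
$S_i(X)\in X$ for all $X\in\F_i$, and so wins in the deleted worlds too. Thus
the deletion does not change the answer. If each clause has at most three
literals and each variable occurs in at most three clauses, then each
observation now arises in at most three worlds. Satisfiability is NP-complete
under these restrictions \citep{Tov84}. Indeed, in an instance of 3SAT one can
replace the $k\ge2$ occurrences of a variable by new variables
$z_1,\dots,z_k$, and force them to be equal with the clauses
$\neg z_j\vee z_{j+1}$, taking indices modulo $k$.

\section{Conclusion}
\label{sec:con}

Deciding whether two players with a common payoff can reach a given expected
payoff is NP-complete even when all they want is to pick different elements
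from the sets that they are handed.

The same game gives hardness of approximation, provided that negative payoffs
are allowed, as they are in the model. Replace the payoff $0$ by $-|W|$. A
joint strategy that always wins still has expected payoff $1$, and any other
has expected payoff at most $-1/|W|$. Hence, unless $\mathrm{P}=\mathrm{NP}$,
no polynomial-time algorithm finds a joint strategy achieving a positive
fraction of the optimum whenever the optimum is positive. We make no claim
about approximation when payoffs are required to be nonnegative.

\end{document}
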